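\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ba}{\overline{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof for Targeted Intervention\\ in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Targeted Intervention in Random Graphs}
\institute{}
\maketitle

\begin{abstract}
Agents on a network play a linear-quadratic game with complementary actions, and a planner spends a budget on their incentives to raise welfare at equilibrium. Suppose the edges are drawn independently and the expected adjacency matrix satisfies a degree and spectral gap condition called $(\epsilon,\delta)$-concentration. Brown and Patange proved that, with probability at least $1-\delta$, spending along the first eigenvector of this matrix achieves a $1-\epsilon$ fraction of the optimal welfare, provided the equilibrium is stable and the budget is large. We give a short proof of this theorem that uses nothing beyond the spectral theorem and Markov's inequality. It never locates the optimal intervention, and it replaces the matrix Chernoff inequality by a count of walks. Under the same assumptions it shows that a budget of $64\norm{b}^2/\epsilon^2$ is enough, where $b$ is the vector of standalone values, whatever the strength of the network effects.
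\end{abstract}

\section{Introduction}

When people respond to the effort of their neighbors, an incentive offered to one person spreads through the network. A planner with limited funds should therefore care about whom to encourage. Galeotti, Golub, and Goyal \cite{GGG} solve this problem for linear-quadratic games on a known graph. If actions are complements and the budget is large, the best intervention is nearly parallel to the first eigenvector of the adjacency matrix $A$.

Brown and Patange \cite{BP} consider a planner who knows only the matrix $\ba$ of probabilities with which the edges independently appear. Their main theorem says that, under degree and spectral conditions on $\ba$, the first eigenvector of $\ba$ is a near-optimal direction for large budgets, with high probability, whenever the equilibrium is stable.

Their proof has four parts. A bound on $\norm{A-\ba}$ is imported from Chung and Radcliffe \cite{CR}, who derive it from a matrix Chernoff inequality. A perturbation lemma compares the first eigenvectors of $A$ and $\ba$. A proposition imported from \cite{GGG}, which rests on the Lagrangian solution of the planner's problem, places the optimal intervention near the first eigenvector of $A$. Finally, a smoothness lemma turns distance from the optimal intervention into lost welfare. Does a statement about the optimal value require finding the optimizer? Does it require matrix concentration theory? This paper gives a proof that needs neither.

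\subsection{Contributions}

We prove Theorem 1 of \cite{BP}, with its original hypotheses and constants, from three short lemmas. All three are proved in full.

The main simplification is to bound the optimal value directly. The linear map from incentives to equilibrium actions stretches the first eigenvector of $A$ by some factor, and it stretches no vector by more. This gives a lower bound for the proposed intervention and an upper bound for all its competitors, and the factor cancels in the ratio (Lemma~\ref{lem:welfare}). That observation removes both the result imported from \cite{GGG} and the smoothness lemma. It also removes any need for a spectral gap in the sampled graph. What is left is one inner product, which a standard comparison of Rayleigh quotients controls (Lemma~\ref{lem:angle}).

The second simplification concerns the norm bound (Lemma~\ref{lem:norm}). We sort closed walks according to which of their steps use the same edge. This bounds the trace moments of $A-\ba$ by $n$ times the central moments of a single Poisson variable. The scalar Chernoff argument then gives exactly the estimate that \cite{BP} imports, with the same constants.

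The shorter proof also gives more. Under the hypotheses of the theorem, the budget threshold can be taken to be $64\norm{b}^2/\epsilon^2$, which involves neither the graph nor the strength of the network effects. The spectral gap required of $\ba$ can also be reduced, with $\epsilon^{-1/2}$ in place of $\epsilon^{-2}$.

\subsection{Related Work}

The only earlier proof of the theorem that we know of is the one in \cite{BP}. Proposition 2 of \cite{GGG} treats the exact first eigenvector of a known graph, with a budget threshold that depends on the spectral gap and on the network effects. Parise and Ozdaglar \cite{PO} and Klopp and Noskov \cite{KN} study interventions computed from a graphon or from an estimate of it. The stability bound in \cite[Theorem 1]{KN} is additive and, even relative to the optimal welfare, deteriorates as the equilibrium approaches instability. Remark 1 of that paper records that the optimal value is given by an operator norm when $b=0$, and \cite{BP} uses the same quantity as a lower bound on the optimum. Lemma~\ref{lem:welfare} starts from this familiar fact and uses it as an upper bound.

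Dasaratha \cite{Das} proved concentration of eigenvector centrality using \cite{CR}. Lemma~\ref{lem:angle} is a known form of the Davis--Kahan theorem \cite{DK}, and its variational proof is taken from the literature on principal components \cite{VL,RH}. The Davis--Kahan theorem is applied to interventions under noisy information in \cite{GGGTT}.

The statement of Lemma~\ref{lem:norm} is due to Chung and Radcliffe \cite{CR}, who sharpened a result of Oliveira \cite{Oli}. The exponential moment bound in our proof is a case of the one behind Tropp's matrix Bennett inequality \cite{Tro}, which is obtained there from Lieb's concavity theorem. Counting walks goes back to Wigner \cite{Wig} and to F\"uredi and Koml\'os \cite{FK}. Lu and Peng \cite{LP} and Bandeira and van Handel \cite{BvH} sum over the walks of a fixed shape one new vertex at a time, and obtain sharper norm estimates with more work. We use the same device one new edge at a time, so that only set partitions need to be counted. A similar comparison with scalar moments, through pairings, underlies Buchholz's proof of the noncommutative Khintchine inequality \cite{Buc}.

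\section{Model and Preliminary Results}

We use the model of \cite{BP,GGG}. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The eigenvalues of a symmetric matrix $B$ are $\lambda_1(B)\ge\dots\ge\lambda_n(B)$, and $v_1(B)$ is any unit eigenvector for $\lambda_1(B)$.

\subsection{Setting}

There are $n\ge2$ agents on an undirected graph with adjacency matrix $A$. Agent $i$ has a standalone value $b_i$, picks an action $a_i\in\mathbb{R}$, and receives
\[
 b_ia_i-\tfrac12a_i^2+\beta\sum_j A_{ij}a_ia_j ,
\]
where $\beta>0$ measures the network effects. We call the game \emph{stable} if $\beta\lambda_1(A)<1$. This holds under the assumption of \cite{BP} that the spectral radius of $A$ is below $1/\beta$. In a stable game $M=I-\beta A$ is positive definite, the equilibrium is $a^*=M^{-1}b$, and the total utility is $\frac12\norm{a^*}^2$. As in \cite{BP}, these formulas are adopted whether or not the graph has self-loops. We do not need the assumption $b\ge0$ made there.

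\subsection{Targeted Intervention}

A planner with budget $C>0$ may replace $b$ by $b+y$ for any $y$ with $\norm{y}^2\le C$. The resulting welfare is
\[
 W(y)=\tfrac12\norm{M^{-1}(b+y)}^2 .
\]
Let $y^*$ be a feasible maximizer, and note that $W(y^*)>0$. The \emph{competitive ratio} of $y$ is $W(y)/W(y^*)$.

\subsection{Random Graph Models}

\begin{definition}[Random Graphs with Independent Edges]
Let $\ba\in[0,1]^{n\times n}$ be symmetric. A symmetric matrix $A$ is \emph{drawn from} $\ba$ if its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $\ba_{ij}$.
\end{definition}

A zero diagonal in $\ba$ gives graphs without self-loops. We write $d_{\max}=\max_i\sum_j\ba_{ij}$ for the largest expected degree. For a failure probability $\delta\in(0,1)$ we abbreviate
\[
 L=\log(2n/\delta).
\]

\section{Approximately Optimal Interventions}

We first recall the hypothesis of Brown and Patange.

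\begin{definition}[$(\epsilon,\delta)$-Concentration \cite{BP}]
Let $\epsilon,\delta\in(0,1)$. The matrix $\ba$ satisfies $(\epsilon,\delta)$-concentration if, for some $\kappa$,
\begin{enumerate}
\item $d_{\max}\ge\frac49L$;
\item $|\lambda_i(\ba)|\le\kappa\lambda_1(\ba)$ for all $i>1$;
\item $(1-\kappa^2)\lambda_1(\ba)\ge1024\sqrt{d_{\max}L}/\epsilon^2$.
\end{enumerate}
\end{definition}

The following is their Theorem 1, with an explicit threshold in place of a sufficiently large budget.

\begin{theorem}\label{thm:main}
Let $A$ be drawn from a matrix $\ba$ that satisfies $(\epsilon,\delta)$-concentration. With probability at least $1-\delta$, the following holds for all $b\in\mathbb{R}^n$, all $\beta>0$ with $\beta\lambda_1(A)<1$, and all positive budgets $C\ge64\norm{b}^2/\epsilon^2$: the intervention $\sqrt C\,v_1(\ba)$ has competitive ratio at least $1-\epsilon$.
\end{theorem}

The complete proof is in Appendix~\ref{app:proofs}. Its key step bounds the competitive ratio of an arbitrary direction, with no information about $y^*$ except that it is feasible.

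\begin{lemma}\label{lem:welfare}
In a stable game, for every unit vector $u$ and every $C>0$,
\[
 \frac{W(\sqrt C\,u)}{W(y^*)}\ \ge\ \ip{u}{v_1(A)}^2-\frac{4\norm{b}}{\sqrt C}.
\]
\end{lemma}

The parameter $\beta$ has disappeared from the right side, and the game plays no further role. The other two lemmas show that the inner product is close to $\pm1$ for $u=v_1(\ba)$.

\begin{lemma}\label{lem:angle}
If $A$ and $B$ are symmetric and $g=\lambda_1(B)-\lambda_2(B)>0$, then
\[
 \ip{v_1(B)}{v_1(A)}^2\ \ge\ 1-\frac{4\norm{A-B}^2}{g^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $A$ be drawn from $\ba$, and let $d\ge\max(d_{\max},\frac49L)$. Then $\norm{A-\ba}\le2\sqrt{dL}$ with probability at least $1-\delta$.
\end{lemma}

Put $g=\lambda_1(\ba)-\lambda_2(\ba)$. If Condition 1 holds and $g>0$, then substituting each lemma into the one before it shows that, with probability at least $1-\delta$, every stable game on $A$ and every budget $C>0$ satisfy
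\begin{equation}\label{eq:main}
 \frac{W\bigl(\sqrt C\,v_1(\ba)\bigr)}{W(y^*)}\ \ge\ 1-\frac{16\,d_{\max}L}{g^2}-\frac{4\norm{b}}{\sqrt C}.
\end{equation}
The first loss term comes from not seeing the graph, and the second from ignoring $b$. Conditions 2 and 3 serve only to make the first at most $\epsilon/2$. They can therefore be replaced in Theorem~\ref{thm:main} by the weaker condition $g\ge6\sqrt{d_{\max}L/\epsilon}$.

\begin{remark}\label{rem:budget}
For sampled graphs with $\lambda_1(A)>2|\lambda_i(A)|$ for all $i>1$, the budget $256\norm{b}^2/(\epsilon\beta\lambda_1(\ba))^2$ is given in \cite{BP}. Our threshold covers it. On the event of Lemma~\ref{lem:norm}, Condition 3 gives $\lambda_1(A)\ge\lambda_1(\ba)-2\sqrt{d_{\max}L}\ge\lambda_1(\ba)/2$. Stability then forces $\beta\lambda_1(\ba)<2$, so that budget is at least $64\norm{b}^2/\epsilon^2$.
\end{remark}

\begin{remark}
For $\epsilon<1/2$, no threshold below $\norm{b}^2/(4\epsilon^2)$ works for all the games in Theorem~\ref{thm:main}. Let $\ba$ consist of an all-ones block and one isolated vertex, so that $A=\ba$ and concentration holds for large $n$. Let $b$ be the indicator of the isolated vertex. As $\beta\to0$, the competitive ratio tends to $(C+1)/(\sqrt C+1)^2$. For $1\le C<1/(4\epsilon^2)$ this is at most $1-1/(2\sqrt C)<1-\epsilon$.
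\end{remark}

In Appendix~\ref{app:gw} we record that the same lemmas give the companion theorem of \cite{BP} for graphs with given expected degrees.

\appendix

\section{Graphs with Given Expected Degrees}\label{app:gw}

Let $w_1\ge\dots\ge w_n>0$ satisfy $w_1^2\le\sum_iw_i$, and put $B=ww^\top/\sum_iw_i$. A $G(w)$ graph is drawn from $B$, or from $B$ with its diagonal set to zero if self-loops are excluded. The only nonzero eigenvalue of $B$ is $\tilde d=\norm{w}^2/\sum_iw_i$, with eigenvector $w$. The next statement contains Theorem 2 of \cite{BP} and omits its assumption $w_1\le\norm{w}/6$.

\begin{theorem}\label{thm:gw}
Let $\epsilon,\delta\in(0,1)$, and let $A$ be a $G(w)$ graph with $w_1\ge\frac49L$ and $\tilde d\ge256(2\sqrt{w_1L}+1)/\epsilon^2$. With probability at least $1-\delta$, in every stable game on $A$, the intervention $\sqrt C\,w/\norm{w}$ has competitive ratio at least $1-\epsilon$ for all positive $C\ge64\norm{b}^2/\epsilon^2$. This range includes all positive $C\ge256\norm{b}^2/(\epsilon\beta\tilde d)^2$.
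\end{theorem}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[of Theorem~\ref{thm:main}]
Conditions 2 and 3 give
\[
 g=\lambda_1(\ba)-\lambda_2(\ba)\ \ge\ (1-\kappa)\lambda_1(\ba)\ \ge\ \tfrac12(1-\kappa^2)\lambda_1(\ba)\ \ge\ 512\sqrt{d_{\max}L}/\epsilon^2 .
\]
Apply Lemma~\ref{lem:norm} with $d=d_{\max}$, Lemma~\ref{lem:angle} with $B=\ba$, and Lemma~\ref{lem:welfare} with $u=v_1(\ba)$. This gives \eqref{eq:main} on an event of probability at least $1-\delta$ that does not depend on $b$, $\beta$, or $C$. The two loss terms are at most $\epsilon^4/2^{14}$ and $\epsilon/2$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:welfare}]
The eigenvalues $1/(1-\beta\lambda_i(A))$ of the symmetric matrix $M^{-1}$ are positive. The largest of them, $\mu$, has eigenvector $v=v_1(A)$. Hence
\[
 \mu\,|\ip{v}{z}|\ \le\ \norm{M^{-1}z}\ \le\ \mu\norm{z}\qquad\text{for every }z.
\]
Put $c=|\ip{u}{v}|$ and $t=\norm{b}/\sqrt C$, and let $q\in[0,1]$ be the square root of the competitive ratio. The lower bound at $z=b+\sqrt C\,u$ and the upper bound at $z=b+y^*$ give
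\[
 q\ \ge\ \frac{\mu\,|\ip{v}{b+\sqrt C\,u}|}{\mu\,(\norm{b}+\sqrt C)}\ \ge\ \frac{c-t}{1+t}.
\]
Thus $c-q\le t(1+q)\le2t$, and so $c^2-q^2\le2t(c+q)\le4t$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:angle}]
Write $u=v_1(B)$, $v=v_1(A)$, $X=A-B$, and $s=\sqrt{1-\ip{u}{v}^2}$. Expanding $v$ in an eigenbasis of $B$ gives $v^\top Bv\le u^\top Bu-gs^2$. Since also $u^\top Au\le v^\top Av$,
\[
 gs^2\ \le\ u^\top Bu-v^\top Bv\ \le\ v^\top Xv-u^\top Xu\ =\ (v-u)^\top X(v+u)\ \le\ 2s\norm{X},
\]
where the last step uses $\norm{v-u}\,\norm{v+u}=2s$. Hence $s\le2\norm{X}/g$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:norm}]
Let $X=A-\ba$. Its entries $X_f$, indexed by unordered pairs $f=\{i,j\}$ with $i=j$ allowed, are independent and centered. Since $|X_f|\le1$, we have $|\E X_f^r|\le\E X_f^2\le\ba_f$ for $r\ge2$.

Consider a walk $i_0,i_1,\dots,i_m$ in $\{1,\dots,n\}$, whose step $\ell$ uses the edge $\{i_{\ell-1},i_\ell\}$. Its \emph{weight} is the product of $\ba_f$ over the distinct edges it uses. Its \emph{pattern} is the partition of $\{1,\dots,m\}$ that groups together the steps using the same edge. We claim that the walks with a given pattern $\pi$ have total weight at most $nd^{|\pi|}$, where $|\pi|$ is the number of blocks.

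To see this, start from the $n$ choices of $i_0$ and add the steps in order. The first step of a block uses a new edge, so summing over its destination multiplies the total weight by at most $\max_i\sum_j\ba_{ij}\le d$. Any other step must cross the edge already chosen for its block, so it has at most one destination and adds no factor. This proves the claim.

Now $\tr X^m$ is the sum of $X_{i_0i_1}\cdots X_{i_{m-1}i_m}$ over closed walks. By independence, the expectation of such a term is zero if the pattern has a singleton block, and otherwise is at most the weight in absolute value. So, with $\mathcal P_m$ the set of partitions of $\{1,\dots,m\}$ without singletons,\footnote{The sum that follows is the $m$th central moment of a Poisson variable with mean $d$. The proof does not rely on this fact.}
\[
 |\E\tr X^m|\ \le\ n\sum_{\pi\in\mathcal P_m}d^{|\pi|}.
\]
A partition with $k$ blocks can be ordered in $k!$ ways, and there are $m!/(r_1!\cdots r_k!)$ ordered partitions with block sizes $r_1,\dots,r_k$. Therefore, for $\theta>0$,
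\[
 \E\tr e^{\pm\theta X}\ \le\ n\sum_{m\ge0}\frac{\theta^m}{m!}\sum_{\pi\in\mathcal P_m}d^{|\pi|}
 \ =\ n\sum_{k\ge0}\frac{d^k}{k!}\Bigl(\sum_{r\ge2}\frac{\theta^r}{r!}\Bigr)^{k}.
\]
Take $\theta=\sqrt{L/d}\le3/2$. As $r!\ge2\cdot3^{r-2}$, the sum over $r$ is at most $\frac{\theta^2/2}{1-\theta/3}\le\theta^2$, so the right side is at most $ne^{d\theta^2}=ne^L$. Finally, $e^{\theta\norm{X}}\le\tr e^{\theta X}+\tr e^{-\theta X}$, and Markov's inequality gives
\[
 \Pr\bigl[\norm{X}>2\sqrt{dL}\,\bigr]=\Pr\bigl[e^{\theta\norm{X}}>e^{2L}\bigr]\ \le\ 2ne^{L}e^{-2L}=\delta .
\]
This proves the lemma, and with it Theorem~\ref{thm:main}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gw}]
Expected degrees are at most $w_1$, and deleting the diagonal changes $B$ by at most $1$ in norm. By Lemma~\ref{lem:norm} with $d=w_1$, with probability at least $1-\delta$,
\[
 \norm{A-B}\ \le\ 2\sqrt{w_1L}+1\ \le\ \epsilon^2\tilde d/256 .
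\]
Lemma~\ref{lem:angle} with $g=\tilde d$ and Lemma~\ref{lem:welfare} then bound the competitive ratio below by $1-\epsilon^4/2^{14}-\epsilon/2\ge1-\epsilon$. On the same event $\lambda_1(A)\ge\tilde d/2$, so stability gives $\beta\tilde d<2$, which proves the last sentence of the theorem. \qed
\end{proof}

\end{document}
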